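# Convergence analysis of the kernel LMS algorithm with correlated inputs, up to the stability limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao, Richard and Bermudez derived a stability criterion and a steady-state error formula for the Gaussian kernel least-mean-square (KLMS) algorithm with a fixed dictionary. Both rest on an independence assumption that tapped delay lines violate. We remove this assumption without requiring a small step size. For stationary Gaussian inputs with exponentially decaying correlations and a positive spectrum, we prove that the true mean-square stability limit lies between $1-C\sigma$ and $1+C\sigma\log(1/\sigma)$ times the predicted one, for small kernel bandwidth $\sigma$. For a well-specified system, the predicted excess mean-square error has relative error $O(\sigma)$ at any fixed fraction of that limit. The constants are uniform over all dictionaries in a bounded region, whatever their size or conditioning. An example shows that the order $\sigma$ cannot be improved.

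**Keywords:** Kernel least-mean-square algorithm, independence assumption, mean-square stability, correlated inputs

## 1. Introduction

The KLMS algorithm identifies a nonlinear system by running the LMS recursion on kernel evaluations against a dictionary. Its design calls for models that relate the step size, the bandwidth and the dictionary to performance. Such a model was given in [1] for random dictionaries. Chen, Gao, Richard and Bermudez [2] treated a prescribed dictionary, and their method was carried over to a variant of the algorithm in [3]. The main results of [2] are that the filter is mean-square stable when an explicit matrix $G_\omega$ is stable, and a formula for the steady-state mean-square error (MSE). They assume that the weights are independent of the outer product of the current kernelized input. The simulations in [2] use correlated delay-line inputs, yet agree closely with the model.

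Analyses without independence are mostly of two kinds. Exact moment recursions exist for short delay lines and finite Markov chains [4, 5, 6], but they use an enlarged state and give no uniform comparison with the independence model. Perturbative analyses require a small step size. They range from classical work on LMS [7, 8, 9] to results on Markovian stochastic approximation [10, 11, 12, 13] and recent distributional limits [14]. A step size comparable to the stability limit, for which one update changes the filter output by a fixed fraction of the error, is outside their scope.

In this paper, we show that the relevant small parameter is the step size times the largest eigenvalue of a *conditional* correlation matrix of the kernelized input. For a narrow kernel, this parameter remains small at the stability limit and beyond. We obtain explicit bounds on the bias, the convergence rate and the MSE, together with a converse that locates the onset of instability. Theorem 3.5 gathers the consequences for Gaussian inputs and is our main result. To our knowledge, it is the first proof that the stability limit of [2] is asymptotically exact for correlated inputs. The second-moment operator, the Schur complement and the energy argument [15] that we use are standard tools. The converse adapts Kahan's logarithmic bound for nearly Hermitian matrices [16].

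## 2. KLMS algorithm

### 2.1. Problem formulation

Let $(x(n),y(n))_{n\in\mathbb Z}$ be stationary in $\mathbb R^L\times\mathbb R$, with $E\{y^2(n)\}<\infty$. A dictionary is given by distinct centers $c_1,\dots,c_M$. Let $\kappa(x)\in\mathbb R^M$ have entries
$$\kappa_i(x)=\exp\big(-\|x-c_i\|^2/2\sigma^2\big),$$
and write $\kappa(n)=\kappa(x(n))$. From a deterministic $\alpha(0)$, the algorithm computes
$$\alpha(n+1)=\alpha(n)+\eta\,e(n)\kappa(n),\qquad e(n)=y(n)-\kappa(n)^\top\alpha(n).$$
We set $\kappa_{\max}=\sup_x\|\kappa(x)\|$ and call $\beta=\eta\kappa_{\max}^2$ the normalized step size. Time indices are dropped when no confusion arises. The symbol $\|\cdot\|$ denotes Euclidean and operator norms, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_p$ the $L^p$ norm of a random quantity.

### 2.2. Optimal solution

We assume $R=E\{\kappa\kappa^\top\}\succ0$, which holds when $x(n)$ has a positive density. The optimal weights, their error and the minimum MSE are
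$$\alpha^*=R^{-1}E\{y\kappa\},\qquad e_o=y-\kappa^\top\alpha^*,\qquad J_{\min}=E\{e_o^2\}.$$
The weight error $v(n)=\alpha(n)-\alpha^*$ satisfies
$$v(n+1)=A_nv(n)+\eta\,e_o(n)\kappa(n),\qquad A_n=I-\eta\,\kappa(n)\kappa(n)^\top. \tag{1}$$
Let $\Phi_n=A_{n-1}\cdots A_0$ and
$$\rho=\limsup_{n\to\infty}\big(E\|\Phi_n\|_F^2\big)^{1/n}.$$
The algorithm is *mean-square stable* if $\rho<1$. Its stability limit is $\eta_c=\inf\{\eta>0:\rho\ge1\}$.

### 2.3. The independence model

Let $\mathbb S$ be the space of symmetric $M\times M$ matrices with the Frobenius inner product. We also use the energy inner product $\langle Y,X\rangle_e=2\eta\operatorname{tr}(YRX)$. The matrix $G_\omega=E\{A\otimes A\}$ of [2] represents the map $GX=E\{AXA\}$. On $\mathbb S$, the map $T=I-G$ satisfies
$$\langle Y,TX\rangle=\langle Y,X\rangle_e-\eta^2E\{(\kappa^\top Y\kappa)(\kappa^\top X\kappa)\}. \tag{2}$$
Following [17], define
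$$\frac1{\eta_0}=\max_{X\in\mathbb S\setminus\{0\}}\frac{E\{(\kappa^\top X\kappa)^2\}}{2\operatorname{tr}(XRX)},\qquad m=1-\frac{\eta}{\eta_0}. \tag{3}$$
Then $\langle X,TX\rangle\ge m\|X\|_e^2$. The Cauchy–Schwarz inequality gives $\eta_0\kappa_{\max}^2\ge2$, that is, $m\ge1-\beta/2$.

The map $G$ is self-adjoint and preserves positive semidefiniteness, and $\|G_\omega^n\|\le\langle I,G^nI\rangle$. By the cone theorem recalled in Section 3.1, $G_\omega$ has spectral radius $\rho_0=1-\lambda_{\min}(T)$. The criterion of [2] therefore reads $\eta<\eta_0$. Under this condition, the steady-state MSE for independent data is
$$J_0=J_{\min}+\eta^2E\{e_o^2\,\kappa^\top W_0\kappa\},\qquad W_0=T^{-1}R. \tag{4}$$
The formula of [2] is (4) with $E\{e_o^2\kappa\kappa^\top\}$ replaced by $J_{\min}R$. The two coincide when $e_o$ is independent of $x$. We shall compare the true behavior of the filter with $\eta_0$, $\rho_0$ and $J_0$.

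## 3. Performance analysis

Sections 3.1–3.5 apply to any bounded feature map. The Gaussian kernel enters in Section 3.6.

### 3.1. Preliminaries and assumptions

**Assumption 1.** There is a state $z(n)$ with law $\pi$, jointly stationary with the data, such that the conditional law of $(x(n),y(n),z(n+1))$, given $z(n)$ and all earlier states and data, depends only on $z(n)$. Let $P$ be the transition operator of $z(n)$ on $L^2(\pi)$, and let $\Pi$ be the projection onto constants. For some finite $\tau\ge1$,
$$\sum_{k\ge0}\|P^k-\Pi\|\le\tau .$$

We write $z=z(n)$ and $z'=z(n+1)$. Given $z$, the vector $v(n)$ is independent of $(x(n),y(n),z')$.

**Assumption 2.** Almost surely, $E\{\kappa\kappa^\top\mid z\}\preceq\nu I$ and $E\{\kappa\kappa^\top\mid z'\}\preceq\nu I$.

The next assumption is needed only for the converse.

**Assumption 3.** For some $\ell\ge1$ and all $0\le n<\ell$, almost surely $E\{\kappa(n)\kappa(n)^\top\mid z(0),z(\ell)\}\preceq\nu I$.

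Throughout, we use
$$a=2\eta\nu,\qquad b=\max(1,\beta/2-1),\qquad \varepsilon=2b^2a\tau=4b^2\eta\nu\tau. \tag{5}$$

We recall the *cone theorem* [18, Appendix]: if a bounded operator on a Banach space preserves a closed, normal and generating cone, then its spectral radius, denoted $\operatorname{spr}$, belongs to its spectrum. It applies to the cone of positive semidefinite elements of $\mathbb S$ or of $L^2(\pi;\mathbb S)$. Spaces are complexified when needed.

Let $\mathbb V$ be a finite-dimensional Euclidean space with a second norm $\|\cdot\|_e$. We identify $\mathbb V$ with the constants in $L^2(\pi;\mathbb V)$. An operator $D$ on the latter space is *$(b',a')$-admissible* if
$$\|D\|\le b'a',\qquad \max\big(\|DX\|_2,\|D^*X\|_2\big)\le b'\sqrt{a'}\,\|X\|_e\quad\text{for all }X\in\mathbb V.$$

**Lemma 1.** *Let $D$ be $(b',a')$-admissible and let $k\ge1$. Suppose that $\lambda-P^k$ has an inverse of norm at most $\tau'$ on zero-mean functions, with $b'a'\tau'<1$. Then $\lambda-P^k+D$ is invertible if and only if the operator*
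$$F(\lambda)=\lambda-1+\Pi D\Pi-\Delta(\lambda),\qquad \Delta(\lambda)=\Pi D\Pi^\perp(\lambda-P^k+\Pi^\perp D\Pi^\perp)^{-1}\Pi^\perp D\Pi,$$
*is invertible on $\mathbb V$. In that case $F(\lambda)^{-1}=\Pi(\lambda-P^k+D)^{-1}\Pi$. Moreover,*
$$|\langle Y,\Delta(\lambda)X\rangle|\le\frac{b'^2a'\tau'}{1-b'a'\tau'}\,\|X\|_e\|Y\|_e. \tag{6}$$

*Proof.* The operator $P^k$ fixes constants and preserves zero-mean functions. A Neumann series shows that the zero-mean block of $\lambda-P^k+D$ has an inverse of norm at most $\tau'/(1-b'a'\tau')$. Its Schur complement is $F(\lambda)$, and admissibility gives (6). ∎

For $|\lambda|\ge1$, Assumption 1 allows $\tau'=\tau$. Since (6) is stated in the energy norm, the smallest eigenvalue of $R$ will play no role.

The next lemma is a variant of Kahan's bound [16] for perturbations that depend on the spectral parameter.

**Lemma 2.** *Let $H\succeq0$ be a matrix with $1<\|H\|\le B$ and at most $N$ eigenvalues above $1/4$. Let $\Delta(\theta)$ be analytic near the disk $|\theta|\le2$, with $\|\Delta(\theta)\|\le\delta\le1/16$ on that disk. If $I-\theta H-\Delta(\theta)$ is invertible for all $|\theta|\le1$, then*
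$$\log\|H\|\le32\,\delta\log(C_BN/\delta),$$
*where $C_B$ depends only on $B$.*

*Proof.* For $|\theta|\le2$, the block associated with the eigenvalues at most $1/4$ has an inverse of norm at most $4$. After taking its Schur complement, we may assume that the dimension is at most $N$ and that $\|\Delta\|\le2\delta$.

The function $f(\theta)=-\log\det(I-\theta H-\Delta(\theta))=\sum_nf_n\theta^n$ is analytic in the unit disk. It satisfies $-\operatorname{Re}f\le N\log(2+B)$ and $|\operatorname{Re}f(0)|\le N$. Carathéodory's coefficient inequality gives
$$|f_n|\le2N\big(1+\log(2+B)\big),\qquad n\ge1. \tag{7}$$

Near zero, $f=\sum_{p\ge1}\operatorname{tr}(\theta H+\Delta)^p/p$. Consider a word with $l$ factors $\theta H$ and $i\ge1$ factors $\Delta$. The $n$-th coefficient of its trace vanishes if $l>n$. If $l\le n$, Hölder's inequality for Schatten norms and Cauchy's estimate on $|\theta|=2$ bound this coefficient by
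$$2^{l-n}(2\delta)^i\operatorname{tr}H^l\le2^{l-n}(2\delta)^i(N+\operatorname{tr}H^n).$$
These words have total weight $\frac1{l+i}\binom{l+i}{i}\le\binom{l+i-1}{i-1}$, and
$$\sum_{i\ge1}\binom{l+i-1}{i-1}(2\delta)^i=2\delta(1-2\delta)^{-l-1}.$$
Take $n=\lfloor1/(16\delta)\rfloor\ge1/(32\delta)$, so that $(1-2\delta)^{-n-1}\le2$. Summing over $l\le n$ yields
$$\Big|f_n-\frac{\operatorname{tr}H^n}{n}\Big|\le8\delta(N+\operatorname{tr}H^n)\le\frac{N+\operatorname{tr}H^n}{2n}.$$
Hence $\|H\|^n\le N+2n|f_n|$, and (7) concludes the proof. ∎

### 3.2. Mean weight error analysis

Suppose $\eta\nu\tau<1/2$. On $L^2(\pi;\mathbb R^M)$, define $(\mathcal M\psi)(z)=E\{A\psi(z')\mid z\}$. By Assumption 2 and Cauchy–Schwarz, $P-\mathcal M$ is $(1,\eta\nu)$-admissible for the norm $\|p\|_e^2=\eta\,p^*Rp$. Its compression to constants is $\eta R$.

Suppose that the Schur complement of Lemma 1 had a unit null vector $p$ for some $|\lambda|\ge1$. Since $0<\|p\|_e^2<1$, we would have
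$$|\lambda|\le1-\|p\|_e^2+\frac{\eta\nu\tau}{1-\eta\nu\tau}\|p\|_e^2<1,$$
a contradiction. Thus $\operatorname{spr}\mathcal M<1$.

By (1), the conditional mean $\mu_n(z)=E\{v(n)\mid z(n)=z\}$ obeys
$$\mu_{n+1}=\mathcal M^*\mu_n+\eta E\{e_o\kappa\mid z'\}.$$
It therefore converges in $L^2$. Write its limit as $\bar v+\mu$, with $\bar v$ constant and $\Pi\mu=0$, and set
$$f=\kappa^\top\bar v,\qquad t=\kappa^\top\mu(z),\qquad \bar e=e_o-f-t .$$
The fixed-point equation is $(I-P^*)\mu=\eta E\{\bar e\kappa\mid z'\}$. Assumption 2 and duality bound the norm of its right-hand side by $\eta\sqrt\nu\|\bar e\|_2$. Hence
$$\|\mu\|_2\le\eta\sqrt\nu\,\tau\|\bar e\|_2,\qquad \|t\|_2\le\eta\nu\tau\|\bar e\|_2. \tag{8}$$
Averaging the same equation gives $E\{\bar e\kappa\}=0$. Since $E\{e_o\kappa\}=0$, the variable $-f$ is the orthogonal projection of $t$ onto the span of the $\kappa_i$. Consequently,
$$\|f\|_2\le\|t\|_2,\qquad \|\bar e\|_2\le J_{\min}^{1/2}+\|t\|_2. \tag{9}$$
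Combining (8) and (9), we have proved the following result.

**Theorem 3.1 (Stability in the mean).** *Let Assumptions 1 and 2 hold, with $\eta\nu\tau<1/2$. Then $E\{v(n)\}$ converges to a vector $\bar v$ that does not depend on the initial condition, and*
$$(\bar v^\top R\bar v)^{1/2}\le\frac{\eta\nu\tau}{1-\eta\nu\tau}\,J_{\min}^{1/2}.$$

### 3.3. Mean-square stability analysis

From now on, suppose $\varepsilon\le1/2$. On $L^2(\pi;\mathbb S)$, define
$$(\mathcal GW)(z)=E\{AW(z')A\mid z\}.$$
This operator preserves the positive semidefinite cone, and $\mathcal G^nW=E\{\Phi_n^\top W(z(n))\Phi_n\mid z(0)\}$. In particular, $E\|\Phi_n\|_F^2=\langle I,\mathcal G^nI\rangle$, so $\rho\le\operatorname{spr}\mathcal G$.

Introduce two maps into the space of square-integrable random vectors, and a multiplication operator on that space:
$$U_0W=\sqrt{2\eta}\,W(z)\kappa,\qquad U_1W=\sqrt{2\eta}\,W(z')\kappa,\qquad Q=I-\tfrac\eta2\kappa\kappa^\top .$$
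Let $U$ be the common restriction of $U_0$ and $U_1$ to constants. Expanding $AWA$ gives
$$\mathcal G=P-D,\qquad D=U_0^*QU_1,\qquad \Pi D\Pi=U^*QU=T. \tag{10}$$
We have $\|U_i\|^2\le a$ by Assumption 2, as well as $\|UX\|_2=\|X\|_e$ and $\|Q\|\le b$. Thus $D$ is $(b,a)$-admissible.

Assume $m>\varepsilon$. For real $\lambda\ge1-a$, a Neumann series around $\lambda=1$ allows $\tau'=\tau/(1-a\tau)$ in Lemma 1. The constant in (6) is then at most $(\varepsilon/2)/(1-\varepsilon)\le\varepsilon$. Therefore
$$\langle X,F(\lambda)X\rangle\ge(\lambda-1)\|X\|_F^2+\Big(1-\frac\varepsilon m\Big)\langle X,TX\rangle .$$
Since $1-\rho_0=\lambda_{\min}(T)\le a$, no real $\lambda>1-(1-\varepsilon/m)(1-\rho_0)$ is in the spectrum of $\mathcal G$. The cone theorem now gives the following result.

**Theorem 3.2 (Mean-square stability).** *Let Assumptions 1 and 2 hold, with $\varepsilon\le1/2$. If $\eta<(1-\varepsilon)\eta_0$, then the algorithm is mean-square stable, and*
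$$1-\rho\ \ge\ 1-\operatorname{spr}\mathcal G\ \ge\ \Big(1-\frac\varepsilon m\Big)(1-\rho_0).$$

### 3.4. Mean-square instability analysis

The converse is harder because $F(\lambda)$ need not be symmetric, so a negative value of its quadratic form does not imply a zero. We shall embed $\mathcal G^\ell$ in a family to which Lemma 2 applies.

Let Assumption 3 hold, and suppose that $\beta\le B$, $\eta>\eta_0$ and $\rho\le1$. In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $B$ and $\ell$.

*Spectral radius of $\mathcal G$.* Since $\|\Pi\mathcal G^n\Pi\|\le E\|\Phi_n\|_F^2$, the series $\sum_n\lambda^{-n-1}\Pi\mathcal G^n\Pi$ is analytic for $|\lambda|>1$. It inverts $F(\lambda)$ for large $|\lambda|$, hence for all $|\lambda|>1$ by the identity theorem. Lemma 1 then gives
$$\rho\le1\ \Longrightarrow\ \operatorname{spr}\mathcal G\le1. \tag{11}$$

*A dominated family.* Let a hat denote conditional expectation given $(z(0),z(\ell))$, and write $\Phi=\Phi_\ell$. Define
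$$\mathcal G_0W=E\{\hat\Phi^\top W(z(\ell))\hat\Phi\mid z(0)\},\qquad \mathcal G_\theta=\mathcal G_0+\theta(\mathcal G^\ell-\mathcal G_0).$$
The operator $\mathcal G^\ell-\mathcal G_0$ has the same form as $\mathcal G_0$, with $\Phi-\hat\Phi$ in place of $\hat\Phi$. Both thus preserve the cone. For $|\theta|\le1$ and $V,W$ in the cone, expansion in powers of $\theta$ gives
$$|\langle V,\mathcal G_\theta^nW\rangle|\le\langle V,\mathcal G^{\ell n}W\rangle .$$
Every element can be written $W_1-W_2+\mathrm i(W_3-W_4)$ with cone elements of no larger norm. Hence
$$\operatorname{spr}\mathcal G_\theta\le1\qquad\text{for }|\theta|\le1. \tag{12}$$
We now estimate $D_\theta=P^\ell-\mathcal G_\theta=\theta D_1+(1-\theta)D_0$.

*Estimate of $D_1$.* We have $\|\mathcal G\|\le2$ and
$$D_1=\sum_{i<\ell}\mathcal G^iDP^{\ell-1-i}=\sum_{i<\ell}P^{\ell-1-i}D\mathcal G^i,$$
so $D_1$ is $(C,a)$-admissible. The relations $\Pi(I-\mathcal G)=\Pi D$ and $(I-\mathcal G)\Pi=D\Pi$ give
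$$\Pi(I-\mathcal G^\ell)\Pi=\ell\,\Pi D\Pi-\sum_{0\le i<k<\ell}\Pi D\mathcal G^iD\Pi. \tag{13}$$
For constants $X,Y$, it follows that
$$\langle Y,D_1X\rangle=\ell\langle Y,TX\rangle+O(a)\|X\|_e\|Y\|_e. \tag{14}$$

*Estimate of $D_0$.* Put $\Xi=I-\Phi$ and $\Lambda=\eta\sum_{n=0}^{\ell-1}\kappa(n)\kappa(n)^\top$. Each term in the expansion of $\Xi$ is a matrix $\eta\kappa(n)\kappa(i)^\top$ times a scalar bounded by $C$. For all vectors $p,q$, therefore,
$$|p^\top\Xi q|\le C(p^\top\Lambda p)^{1/2}(q^\top\Lambda q)^{1/2}.$$
By conditional Cauchy–Schwarz, the same inequality holds for $\hat\Xi$ and $\hat\Lambda$. Thus $\hat\Xi=\hat\Lambda^{1/2}K\hat\Lambda^{1/2}$ with $\|K\|\le C$. Moreover, $\hat\Lambda\preceq\ell\eta\nu I$ by Assumption 3, and $E\hat\Lambda=\ell\eta R$.

With $V$ evaluated at $z(0)$ and $W$ at $z(\ell)$,
$$\langle V,D_0W\rangle=E\big\{2\operatorname{tr}(VW\hat\Xi)-\operatorname{tr}(V\hat\Xi^\top W\hat\Xi)\big\}.$$
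The first trace is bounded by $C\|\hat\Lambda^{1/2}V\|_F\|\hat\Lambda^{1/2}W\|_F$, and the second by $Ca\|\hat\Lambda^{1/2}V\|_F\|\hat\Lambda^{1/2}W\|_F$. Hence $D_0$ is $(C,a)$-admissible, and on constants
$$\langle Y,D_0X\rangle=2\operatorname{tr}(YX\,E\Xi)+O(a)\|X\|_e\|Y\|_e .$$
Since $E\Phi^\top=\Pi\mathcal M^\ell\Pi$, identity (13) applied to $\mathcal M$ gives
$$|p^\top(E\Xi-\ell\eta R)q|\le Ca\,\eta\,\|R^{1/2}p\|\,\|R^{1/2}q\| .$$
Summing this bound over corresponding columns of $X$ and $Y$, we obtain
$$\langle Y,D_0X\rangle=\ell\langle Y,X\rangle_e+O(a)\|X\|_e\|Y\|_e. \tag{15}$$

*Reduction to a matrix.* Let $H\succeq0$ be the matrix of the form $\eta^2E\{(\kappa^\top Y\kappa)(\kappa^\top X\kappa)\}$ in a basis orthonormal for $\langle\cdot,\cdot\rangle_e$. By (3), $\|H\|=\eta/\eta_0\le B/2$. Choose $\lambda>1$ so close to $1$ that $(\lambda-1)\|X\|_F^2\le a\|X\|_e^2$ on $\mathbb S$.

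If $\varepsilon\le1/C$, Lemma 1 applies to $\lambda-P^\ell+D_\theta$ for $\theta$ near the disk $|\theta|\le2$. By (2), (6), (14) and (15), the form of its Schur complement has matrix
$$\ell\,\big(I-\theta H-\Delta(\theta)\big),\qquad \|\Delta(\theta)\|\le C\varepsilon,$$
with $\Delta$ analytic in $\theta$. By (12), this matrix is invertible for $|\theta|\le1$.

*Number of large eigenvalues.* Suppose that $\mathbb R^L$ is partitioned into $N$ measurable cells such that
$$\eta\|\kappa(x)-\kappa(\tilde x)\|^2\le1/4\quad\text{whenever $x$ and $\tilde x$ share a cell.} \tag{16}$$
The matrices $X$ for which $\kappa^\top X\kappa$ has zero mean on every cell form a subspace of codimension at most $N$. Let $\tilde\kappa$ be a conditionally independent copy of $\kappa$ given the cell. On this subspace,
$$\eta^2E\{(\kappa^\top X\kappa)^2\}=\frac{\eta^2}2E\big\{[(\kappa-\tilde\kappa)^\top X(\kappa+\tilde\kappa)]^2\big\}\le\frac\eta2E\|X\kappa\|^2=\frac14\|X\|_e^2 .$$
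So $H$ has at most $N$ eigenvalues above $1/4$. Lemma 2 gives $\log(\eta/\eta_0)\le C\varepsilon\log(N/\varepsilon)$, whose contrapositive is the following result.

**Theorem 3.3 (Mean-square instability).** *Let Assumptions 1–3 and (16) hold, with $\beta\le B$. There is a constant $C=C(B,\ell)$ such that $\rho>1$ whenever*
$$\varepsilon\le1/C\qquad\text{and}\qquad\log(\eta/\eta_0)>C\varepsilon\log(N/\varepsilon).$$

### 3.5. Mean-square error analysis

We return to the hypotheses of Theorem 3.2. Let $g=\kappa/\sqrt{2\eta}$. This vector lies in the range of $U$, and $U_0^*g=E\{\kappa\kappa^\top\mid z\}$. Define
$$W=(I-\mathcal G)^{-1}U_0^*g,\qquad X=\Pi W,\qquad w=U_1W,\qquad q=g-Qw.$$
Their counterparts in the independence model are $W_0$, $w_0=UW_0$ and $q_0=g-Qw_0$.

By (10), $(I-P)W=U_0^*q$. Together with $TW_0=R$, this gives
$$U^*q=U^*q_0=0,\qquad w=UX+\mathcal Eq,\qquad \mathcal E=U_1\sum_{k\ge0}(P^k-\Pi)\,U_0^*, \tag{17}$$
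with $\|\mathcal E\|\le a\tau=\varepsilon/2b^2$.

Since $q\perp g$, we have $\|q\|_2\le b\|w\|_2$. Since $q_0$ is orthogonal to both $g$ and $w_0$,
$$\|q_0\|_2^2=-\big\langle q_0,\,[Q-(1-\beta/4)I]w_0\big\rangle .$$
The spectrum of $Q$ lies in $[1-\beta/2,1]$, so $\|q_0\|_2\le(\beta/4)\|w_0\|_2$. We also have
$$m\|w_0\|_2^2\le\langle w_0,Qw_0\rangle=\langle g,w_0\rangle. \tag{18}$$

The relation $U^*Q(w-w_0)=0$ reads $T(X-W_0)=-U^*Q\mathcal Eq$. It implies $\|X-W_0\|_e\le(b/m)\|\mathcal Eq\|_2$, and hence
$$\|w-w_0\|_2\le\Big(1+\frac bm\Big)\|\mathcal Eq\|_2\le\frac\varepsilon m\|w\|_2,\qquad \|w\|_2\le\frac m{m-\varepsilon}\|w_0\|_2. \tag{19}$$
Finally, $\langle g,w\rangle=\langle q_0,w\rangle+\langle w_0,g-q\rangle$. Using (17)–(19), we obtain
$$\langle g,w\rangle-\langle g,w_0\rangle=\langle q_0,\mathcal Eq\rangle,\qquad |\langle q_0,\mathcal Eq\rangle|\le\frac{\beta\varepsilon}{8(m-\varepsilon)}\langle g,w_0\rangle. \tag{20}$$

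*Well-specified systems.* We call the system well specified if $e_o(n)$ is i.i.d., has zero mean, and is independent of the inputs and states. Iterating (1), all cross terms vanish, and
$$E\{e^2(n)\}=J_{\min}+E\{(\kappa(n)^\top\Phi_nv(0))^2\}+\eta^2J_{\min}\sum_{i<n}\langle g,U_1\mathcal G^iU_0^*g\rangle .$$
The limit $J_\infty$ of $E\{e^2(n)\}$ therefore exists, and
$$J_\infty-J_{\min}=\eta^2J_{\min}\langle g,w\rangle,\qquad J_0-J_{\min}=\eta^2J_{\min}\langle g,w_0\rangle. \tag{21}$$

*General systems.* Suppose instead that $e_o\in L^4$, $\gamma=1-\beta/2>0$ and $\varepsilon\le\gamma/2$. Then $b=1$, $m\ge\gamma$ and $\|\Phi_n\|\le1$. Consequently $E\|\Phi_n\|^4\le E\|\Phi_n\|^2$ decays exponentially. By Hölder's inequality, the series
$$\sum_{k<n}\eta A_{n-1}\cdots A_{k+1}e_o(k)\kappa(k)$$
converges in $L^2$ to a stationary solution of (1). Its difference from $v(n)$ is $\Phi_n$ applied to a fixed $L^2$ vector, and tends to zero in $L^2$ by dominated convergence. We may thus compute $J_\infty$ with the stationary solution $v$.

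With the notation of Section 3.2, set $\tilde v=v-\bar v$ and $\tilde e=e_o-f$. Then $E\{\tilde v\mid z\}=\mu(z)$ and $\tilde v(n+1)=A\tilde v(n)+\eta\tilde e\kappa$. Let
$$h=\kappa^\top W(z')\kappa,\qquad h_0=\kappa^\top W_0\kappa,\qquad p=2\eta(W(z')-X)\kappa=\sqrt{2\eta}\,\mathcal Eq.$$
The energy relation
$$(I-\mathcal G)I=E\{\eta(2-\eta\|\kappa\|^2)\kappa\kappa^\top\mid z\}\succeq2\eta\gamma\,U_0^*g$$
implies $0\preceq W\preceq I/(2\eta\gamma)$, because $(I-\mathcal G)^{-1}$ preserves the cone. Hence $\eta^2h\le1/\gamma$ and $\|p\|_\infty\le\kappa_{\max}/\gamma$.

By (18), $\|w_0\|_2\le\kappa_{\max}/(\gamma\sqrt{2\eta})$. Then (17) and (19) give $\|p\|_2\le\varepsilon\kappa_{\max}/\gamma$ and
$$\eta^2\|h-h_0\|_2\le2\varepsilon/\gamma^2,\qquad \|p\|_4\le(\|p\|_2\|p\|_\infty)^{1/2}\le\sqrt\varepsilon\,\kappa_{\max}/\gamma. \tag{22}$$

Stationarity of $\tilde v(n)^\top W(z(n))\tilde v(n)$ yields
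$$E\{(\kappa^\top\tilde v)^2\}=\eta^2E\{\tilde e^2h\}+2\eta E\{\tilde e\,\kappa^\top W(z')A\mu(z)\}.$$
Substituting into $J_\infty=E\{(\tilde e-\kappa^\top\tilde v)^2\}$ and subtracting (4), we get
$$\begin{aligned}J_\infty-J_0={}&E\{(\tilde e^2-e_o^2-2\tilde et)(1+\eta^2h)\}+\eta^2E\{e_o^2(h-h_0)\}\\&+2\eta E\{\tilde e\,\kappa^\top X\mu(z)\}+E\{\tilde e\,p^\top\mu(z)\}.\end{aligned}$$
We bound the four terms, with $C$ an absolute constant.

- By (8) and (9), $\|f\|_2$ and $\|t\|_2$ are at most $\varepsilon J_{\min}^{1/2}$. The first term is thus at most $C\varepsilon J_{\min}/\gamma$.
- By (22), the second is at most $2\varepsilon\|e_o\|_4^2/\gamma^2$.
- By Assumption 2 and (8), the third is at most $\gamma^{-1}\sqrt\nu\,\|\tilde e\|_2\|\mu\|_2\le C\varepsilon J_{\min}/\gamma$.
- The fourth is at most $(\|e_o\|_4\|p\|_4+\|f\|_2\|p\|_\infty)\|\mu\|_2$. By (8), $\kappa_{\max}\|\mu\|_2\le C(\varepsilon\tau J_{\min})^{1/2}$, so this term is at most $C\varepsilon\sqrt\tau\|e_o\|_4^2/\gamma$.

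With (20) and (21), this proves the following result.

**Theorem 3.4 (Mean-square error).** *Let the hypotheses of Theorem 3.2 hold. In each case below, $E\{e^2(n)\}$ converges to a limit $J_\infty$.*

*(a) If the system is well specified, then*
$$|J_\infty-J_0|\le\frac{\beta\varepsilon}{8(m-\varepsilon)}\,(J_0-J_{\min}).$$

*(b) If $e_o\in L^4$, $\beta<2$ and $\varepsilon\le(2-\beta)/4$, then, for an absolute constant $C$,*
$$|J_\infty-J_0|\le\frac{C\varepsilon\sqrt\tau}{(2-\beta)^2}\,\|e_o\|_4^2 .$$

### 3.6. Gaussian inputs

Let $u(n)\in\mathbb R^d$ be a zero-mean stationary Gaussian signal. Suppose that $\Gamma(k)=E\{u(n+k)u(n)^\top\}$ decays exponentially and that, for some $s>0$,
$$\sum_k\Gamma(k)e^{-\mathrm ik\phi}\succeq2s^2I\quad\text{for all }\phi. \tag{23}$$
This covers every stable ARMA signal with a nonsingular spectrum. The input $x(n)$ stacks $u(n),\dots,u(n-\ell+1)$, so that $L=d\ell$. The usual delay line corresponds to $d=1$. The output $y(n)$ is a fixed function of $x(n)$ and of the $n$-th term of an i.i.d. noise sequence independent of $u$. Let all centers satisfy $\|c_i\|\le r$, and let $\sigma\le1$.

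*Construction of the state.* Choose $\varrho\in(0,1)$ such that $\sum_k(\varrho^{-|k|}-1)\|\Gamma(k)\|\le s^2$. By (23), the sequence $\varrho^{-|k|}\Gamma(k)-s^2I\,\mathbf 1_{k=0}$ has a nonnegative spectrum. It is therefore the covariance of a stationary Gaussian sequence $\zeta=(\zeta(i))_{i\in\mathbb Z}$.

With independent copies $\zeta_n$ of $\zeta$, let $\chi_n$ be the stationary sequence-valued chain
$$\chi_{n+1}(i)=\varrho\,\chi_n(i+1)+\sqrt{1-\varrho^2}\,\zeta_n(i).$$
Let $\xi(n)$ be i.i.d. $\mathcal N(0,s^2I)$, independent of this chain. The Gaussian signal $\chi_n(0)+\xi(n)$ has covariance $\Gamma$, so we may take it as $u(n)$. The state
$$z(n)=\big(\chi_{n-1},u(n-1),\dots,u(n-\ell+1)\big)$$
has the Markov property of Assumption 1.

The $k$-step transition operator of $\chi_n$ is a measure-preserving shift composed with the Ornstein–Uhlenbeck operator of parameter $\varrho^k$. The latter multiplies the Hermite chaos of degree $j$ by $\varrho^{kj}$, so it contracts zero-mean functions by $\varrho^k$. For $k\ge\ell$, the state $z(k)$ depends on $(\chi_i,\xi(i))$ for $i\ge k-\ell$, while $z(0)$ depends on them for $i\le-1$. Hence $\|P^k-\Pi\|\le\varrho^{k-\ell+1}$, and Assumption 1 holds with $\tau=\ell+\varrho/(1-\varrho)$.

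*Conditional correlation matrices.* Let $S=\sup_x\sum_i\kappa_i(x)$. Each $\kappa_i$ is $2^{L/2}$ times the convolution of $\kappa_i^2$ with the $\mathcal N(0,\sigma^2I/2)$ density. Therefore
$$\kappa_{\max}^2\le S\le2^{L/2}\kappa_{\max}^2 .$$
In each conditioning of Assumptions 2 and 3, one block of $x(n)$ contains a term $\xi(i)$ that is independent of the conditioning variables and of the rest of $x(n)$. One takes $i=n$ given $z(n)$, $i=n-\ell+1$ given $z(n+1)$, and $i=0$ given $(z(0),z(\ell))$.

Integrating over this term bounds the conditional mean of each entry of $\kappa$ by $(1+s^2/\sigma^2)^{-d/2}$. The conditional correlation matrix is symmetric with nonnegative entries, and its row sums are at most
$$S\,(1+s^2/\sigma^2)^{-d/2}. \tag{24}$$
Assumptions 2 and 3 thus hold with $\nu=S(\sigma/s)^d$. For $\beta\le B$, the parameter $\varepsilon$ then lies between two constant multiples of $\beta\sigma^d$.

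*Size of $\eta_0$.* Let $x_*$ maximize $\|\kappa(x)\|$. The weights $\kappa_i^2(x_*)/\kappa_{\max}^2$ sum to one. Since the gradient vanishes at $x_*$, this point is the corresponding average of the centers, and $\|x_*\|\le r$. The function $\psi(x)=\kappa(x_*)^\top\kappa(x)/\kappa_{\max}^2$ satisfies
$$e^{-\|x-x_*\|^2/2\sigma^2}\le\psi(x)\le e^{-\|x-x_*\|^2/4\sigma^2}.$$
The lower bound is Jensen's inequality for these weights. The upper bound follows from
$$\kappa_i(x)\kappa_i(x_*)=\kappa_i^2\big(\tfrac{x+x_*}2\big)\,e^{-\|x-x_*\|^2/4\sigma^2}.$$
The density of $x(n)$ is bounded, and is bounded below on the ball of radius $r+1$. So $E\{\psi^2\}$ and $E\{\psi^4\}$ are both of order $\sigma^L$. Taking $X=\kappa(x_*)\kappa(x_*)^\top$ in (3) gives
$$2\le\eta_0\kappa_{\max}^2\le2E\{\psi^2\}/E\{\psi^4\}\le B_0, \tag{25}$$
where $B_0$ depends only on $\Gamma$, $\ell$ and $r$.

*Number of cells.* Since $te^{-t/2}\le1$, we have $\sum_i\|\nabla\kappa_i\|^2\le S/\sigma^2$. Also, $\|\kappa(x)\|^2\le Se^{-c^2/2}$ when $\|x\|\ge r+c\sigma$. For $\beta\le B$ we have $\eta S\le2^{L/2}B$. With $c$ a large constant, the exterior of this ball can serve as one cell in (16). The ball itself can be cut into cells whose diameter is a small constant times $\sigma$. This gives $N\le C\sigma^{-L}$, regardless of $M$.

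We now insert these estimates into Theorems 3.2–3.4. Taking $B=2B_0$, with $B_0$ from (25), covers a neighborhood of $\eta_0$ and gives the last assertion below.

**Theorem 3.5 (Accuracy of the independence model).** *Fix a signal as above, the length $\ell$, a radius $r$ and $B>0$. There are constants $C,\sigma_0>0$, depending only on $\Gamma,\ell,r,B$, such that the following holds for every $\sigma\le\sigma_0$, every dictionary with $\|c_i\|\le r$, and every step size with $\beta\le B$.*

1. *If $\eta\le(1-C\sigma^d)\eta_0$, the algorithm is mean-square stable, and $1-\rho\ge(1-C\sigma^d/m)(1-\rho_0)$.*
2. *If $\eta\ge(1+C\sigma^d\log(1/\sigma))\eta_0$, then $\rho>1$.*
3. *In case 1, if the system is well specified,*
$$|J_\infty-J_0|\le\frac{C\beta^2\sigma^d}{1-\eta/\eta_0}\,(J_0-J_{\min}).$$
4. *For any such system with $E\{y^4\}<\infty$, if $\beta\le2-C\sigma^d$,*
$$|J_\infty-J_0|\le\frac{C\beta\sigma^d}{(2-\beta)^2}\,\|e_o\|_4^2 .$$

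*In particular, with $C$ and $\sigma_0$ depending only on $\Gamma,\ell,r$,*
$$1-C\sigma^d\ \le\ \frac{\eta_c}{\eta_0}\ \le\ 1+C\sigma^d\log\frac1\sigma .$$

## 4. Examples

We evaluate two settings analytically. The first shows that the rates above are attained for $d=1$, apart from the logarithm. The second revisits a simulation of [2].

In the first setting, $u(n)$ is white with unit variance, $x(n)=[u(n),u(n-1)]^\top$, and there is one center at the origin. Take $z(n)=u(n-1)$, so that $P=\Pi$, $\tau=1$ and $\nu=\sigma$. With $\varphi(u)=e^{-u^2/2\sigma^2}$, we have $\kappa=\varphi(z)\varphi(z')$ and $E\{\varphi^p\}=(1+p/\sigma^2)^{-1/2}$. Thus
$$R=\frac{\sigma^2}{\sigma^2+2},\qquad \eta_0=\frac{2(\sigma^2+4)}{\sigma^2+2}=4+O(\sigma^2).$$
Let $\eta\le5$. The operator $D$ is self-adjoint with norm $O(\sigma)$, and
$$D1=2\eta E\{\varphi^2\}\varphi^2-\eta^2E\{\varphi^4\}\varphi^4 .$$
The scalar function $F$ of Lemma 1 increases to infinity on $[1,\infty)$. By the cone theorem and (11), $\rho<1$ if $F(1)>0$, and $\rho>1$ if $F(1)<0$. Since $F(1)=2\eta Rm-\|\Pi^\perp D1\|_2^2\,(1+O(\sigma))$, the moments of $\varphi$ give
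$$\frac{F(1)}{2\eta R}=m-\eta\sigma\Big(1-\frac\eta{\sqrt3}+\frac{\eta^2}{8\sqrt2}\Big)+O(\sigma^2).$$
It follows that
$$\frac{\eta_c}{\eta_0}=1-c_*\sigma+O(\sigma^2),\qquad c_*=4+4\sqrt2-\frac{16}{\sqrt3}\approx0.419 .$$
Stability of $G_\omega$ is therefore not sufficient for a delay line, even with a white signal. A margin of order $\sigma$ is necessary.

For fixed $\eta<4$, we find $w_0=g/m$ and $q_0=(\eta\kappa^2/2-\eta/\eta_0)\,g/m$. Hence
$$\langle q_0,\mathcal Eq_0\rangle=\|U_0^*q_0\|_2^2=\frac{c_*\eta^2\sigma^3}{256\,m^2}+O(\sigma^4),\qquad \langle g,w_0\rangle=\frac R{2\eta m}.$$
By (19), replacing $q$ with $q_0$ in (20) costs $O(\sigma^2)\langle g,w_0\rangle$. For a well-specified system with $J_{\min}>0$, (21) then yields
$$\frac{J_\infty-J_{\min}}{J_0-J_{\min}}=1+\frac{c_*(\eta/4)^3}{1-\eta/\eta_0}\,\sigma+O(\sigma^2).$$
This matches both the order in $\sigma$ and the factor $(1-\eta/\eta_0)^{-1}$ in Theorem 3.5.

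In the second setting, we use the parameters of the first experiment in [2]. The signal is first-order autoregressive with coefficient $1/2$ and variance $1/4$, and $\ell=2$, $\sigma=1/4$, $\eta=0.05$. We take the $5\times5$ grid on $[-1,1]^2$ as the dictionary.

With $z(n)=u(n-1)$, we have $\tau=2$. The forward and backward prediction variances equal $3/16$, so the argument for (24) gives $\nu=S/2$. By Poisson summation, a Gaussian lattice sum is largest at a lattice point. Hence
$$S\le\Big(\sum_{k\in\mathbb Z}e^{-2k^2}\Big)^2<1.62,\qquad \kappa_{\max}^2\le\Big(\sum_{k\in\mathbb Z}e^{-4k^2}\Big)^2<1.08 .$$
Thus $\varepsilon\le0.324$, $\beta\le0.054$ and $m\ge0.973$. By linearity, the additive measurement noise contributes a separate term to the excess MSE, and Theorem 3.4(a) applies to that term. The formula of [2] predicts it with a relative error below $0.4\%$.

## 5. Conclusion and perspectives

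For narrow Gaussian kernels, the independence model of KLMS remains accurate with correlated inputs at step sizes comparable to the stability limit, uniformly over dictionaries in a bounded region. It can therefore be used for dictionary design with a controlled error.

Three questions are left open. We do not know whether the logarithm in the instability bound is needed. For misspecified systems, our MSE bound covers $\eta\kappa_{\max}^2<2$ rather than the whole stable range. Finally, signals whose correlations decay more slowly than exponentially would need a different construction of the state.
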